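# The Rate-Distortion Function of Visible Mixed-State Compression Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study visible compression of a finite ensemble of mixed states, in which the sender knows which states were emitted. The error is measured per copy, by fidelity or trace distance. With unlimited entanglement the rate-distortion function has a single-letter formula, whereas without entanglement only a regularized formula is known.

From an arbitrary bipartite state we construct explicit ensembles whose unassisted rate-distortion functions, at any one distortion $D\in[0,1)$, determine the entanglement cost of the state. Consequently, an algorithm that approximates the visible rate-distortion function at one fixed rational $D\in[0,1)$, to within a fixed additive constant, would compute the classical capacity of every quantum channel. That capacity was recently shown to be uncomputable. Using this result as a black box, we conclude that no such algorithm exists.

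The conclusion persists with shared randomness and with any fixed finite rate of entanglement. It also holds for vanishing block error with shared randomness. For block error without shared randomness, our ensembles yield the regularized entanglement of purification of the given state, and we leave computability open.

## I. Introduction

Schumacher showed that a source of pure states can be compressed to its von Neumann entropy [2]. For mixed states, the answer depends on what the sender knows. In *blind compression* she receives only the quantum systems, and Koashi and Imoto found a single-letter formula for the optimal rate [3]. In *visible compression* she is told the labels of the states and may prepare any message she likes. An effective formula for this rate has been sought since the work of Horodecki [4] and of Barnum, Caves, Fuchs, Jozsa and Schumacher [5].

The error criterion also matters. Under block (global) error, Hayashi identified the visible rate with a regularized entanglement of purification [6]. Under per-copy (local) error, or with shared randomness, commuting ensembles can be compressed to their Holevo information [7], [8]. Per-copy error is also the criterion of quantum rate-distortion theory [9], [10].

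Khanian, Kuroiwa and Leung [1] developed that theory for ensembles of mixed states. They obtained a single-letter rate-distortion function for free entanglement and regularized expressions for limited entanglement. They asked whether the regularized expressions can be simplified and evaluated, and how the local and global visible rates are related.

Recent work excludes particular candidates. Polloreni showed that the Holevo information is achievable only when the quantum parts of the Koashi–Imoto decomposition are pure, even under local error [12]. The entanglement of purification is now known to be nonadditive [13]. These results leave room for a different formula, or for a convergent hierarchy of converse bounds.

Meanwhile, the quantum capacity [14] and the classical capacity (see [15]) of quantum channels have been shown to be uncomputable. It is not evident that such difficulty can arise in visible compression, where the input of the encoder is classical and the channel is noiseless. We show that it does, at every distortion below one. Our results are as follows.

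1. For each bipartite state $\sigma^{PQ}$ we construct ensembles whose normalized rate-distortion functions converge to $\lambda(D)\,[\log\dim P+E_C(\sigma)]$. Here $E_C$ is the entanglement cost, and $\lambda(D)$ is $1-D$ or $(1-D)^2$, depending on the distortion measure (Theorem 8 and Corollary 10).
2. Approximating the visible rate-distortion function at a fixed rational $D\in[0,1)$ is therefore at least as hard as computing the classical capacity. By the uncomputability of that capacity, it is impossible (Theorem 11).
3. Under global error, the same ensembles give $E_C(\sigma)$ when randomness is shared, and the regularized entanglement of purification of $\sigma$ when it is not (Theorem 13).

The closest earlier link between rate distortion and entanglement cost is due to Wilde, Datta, Hsieh and Winter [11]. Their source is entangled with a reference, and classical communication is free. In our setting the source has no entanglement with the reference, and free classical communication would reduce the rate to zero.

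Our construction asks the receiver to output *both* halves of $\sigma$, with one half encrypted under a superposition of $m$ independent keys. The keys are the label of the source. The sender gains little by describing them or by adapting the state to them, so she essentially has to transmit the encrypted half in full. What remains is the cost of entangling the two halves.

The proof uses the quantum one-time pad [18] and an averaging argument familiar from random access codes [19]. It also uses the recent marginal bound on the entanglement cost [16], [17]. For large distortion we adapt a sampling test from Parentin and Ganardi [16], who follow Brandão and Plenio [20].

Section II collects the results that we quote, and Section III defines the coding problem and the ensembles. Section IV states and proves the main results. Section V discusses their scope.

## II. Background and Notations

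All systems are finite-dimensional, and logarithms are to base 2. We write $S(\cdot)$ for the von Neumann entropy, $S(\cdot\|\cdot)$ for the relative entropy and $\pi$ for a maximally mixed state. The fidelity is $F(\rho,\tau)=\|\sqrt\rho\sqrt\tau\|_1$. A matrix is *rational* if its entries have rational real and imaginary parts. The function
$$\gamma(\epsilon)=(1+\epsilon)\log(1+\epsilon)-\epsilon\log\epsilon$$
is concave and increasing on $[0,\infty)$, with $\gamma(0)=0$.

**Lemma 1** ([21]). *If $\frac12\|\rho^{AB}-\tau^{AB}\|_1\le\epsilon$, then*
$$|S(A|B)_\rho-S(A|B)_\tau|\le2\epsilon\log\dim A+\gamma(\epsilon).$$

**Lemma 2** ([22]). *Let $\{\Pi_j\}$ be a projective measurement and $p_j=\operatorname{Tr}\Pi_j\omega$. Then $S(\omega)\ge\sum_jp_jS(\Pi_j\omega\Pi_j/p_j)$.*

The entanglement of formation $E_F(\sigma^{PQ})$ is the least average entanglement entropy of a pure-state decomposition of $\sigma$. It is convex, does not increase under local channels, and is at most $S(Q)_\sigma$. The entanglement cost is [23]
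$$E_C(\sigma)=\lim_{k\to\infty}\tfrac1kE_F(\sigma^{\otimes k})=\inf_k\tfrac1kE_F(\sigma^{\otimes k}).\tag{1}$$
In particular, $E_C(\sigma^{\otimes k})=kE_C(\sigma)$.

**Lemma 3** ([24], [21]). *The function $E_C$ is convex. If $\frac12\|\sigma-\sigma'\|_1\le\epsilon\le1$ and $\delta=\sqrt{\epsilon(2-\epsilon)}$, then*
$$|E_C(\sigma)-E_C(\sigma')|\le\delta\log\dim P+\gamma(\delta).$$

**Theorem 4** (Marginal bound [16], [17]). *Every state $\Omega$ on $P^NQ^N$ satisfies*
$$E_F(\Omega)\ge N\,E_C\Big(\frac1N\sum_{i=1}^N\Omega^{P_iQ_i}\Big).$$

Equation (24) of [16] states this for permutation-invariant $\Omega$, with $E_C(\Omega)\le E_F(\Omega)$ on the left. The general case follows because a random permutation of the pairs does not increase $E_F$.

The entanglement of purification $E_p(\sigma^{PQ})$ is the minimum of $S(QQ')$ over purifications of $\sigma$ on $PP'QQ'$. It does not increase under local channels, and it is at most $\min\{S(P),S(Q)\}$. It is also asymptotically continuous: if two states on $P^nQ^n$ have trace distance $o(1)$, their values differ by $o(n)$ [25]. We denote its regularization by $E_p^\infty$.

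Finally, we need the following result on the classical capacity $C(\mathcal N)$.

**Theorem 5** (see [15]). *No algorithm takes the rational Choi matrix of a finite-dimensional channel $\mathcal N$ and a rational $\epsilon>0$, and always returns $C(\mathcal N)$ to within $\epsilon$.*

We take this result from the account in [15], which attributes a stronger statement to its Ref. 15: every finite nonnegative lower semicomputable number is the classical capacity of such a channel. We do not reprove it. It is used only to turn our reductions into impossibility statements.

## III. Setup for Visible Rate-Distortion Coding

We use the model of [1], with the label as the side information of the encoder. An ensemble $\mathsf E=\{p_x,\rho_x^A\}$ is represented by the state
$$\rho^{AX}=\sum_xp_x\,\rho_x^A\otimes|x\rangle\langle x|^X.$$
In a code for $n$ copies, Alice sees $x^n$, prepares an arbitrary state of a system $M$, and sends $M$ to Bob. Bob applies a channel from $M$ to $A^n$. We write $\xi^{A^nX^n}$ for the resulting state. The rate is $\frac1n\log\dim M$.

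Given a distortion measure $\Delta$, the *local error* is the average of $\Delta(\xi^{A_iX_i})$ over $i$, or alternatively the maximum over $i$. The *rate-distortion function* $\mathscr R_{\mathsf E}(D)$ is the least asymptotic rate at which the local error is at most $D+o(1)$.

We may also allow shared randomness, independent of the source. All our upper bounds on $\mathscr R$ hold for the maximum error without shared randomness. All our lower bounds hold for the average error with shared randomness. Thus $\mathscr R$ can denote any of the four variants.

If Alice and Bob share a pure entangled state of Schmidt rank at most $2^{nE+o(n)}$, we write $\mathscr R_{\mathsf E}(D,E)$. Alice can instead prepare this state and send half of it, so
$$\mathscr R_{\mathsf E}(D)-E\le\mathscr R_{\mathsf E}(D,E)\le\mathscr R_{\mathsf E}(D).\tag{2}$$

Throughout, $\Delta$ is one of the following three measures. Each has an associated function $\lambda$, which is convex and decreasing on $[0,1]$.

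| $\Delta(\tau)$ | $\lambda(D)$ |
|---|---|
| $\frac12\lVert\tau-\rho\rVert_1$ | $1-D$ |
| $1-F(\rho,\tau)^2$ | $1-D$ |
| $1-F(\rho,\tau)$ | $(1-D)^2$ |

**Lemma 6.**

1. *If $\tau=\lambda(D)\rho+(1-\lambda(D))\tau'$ for some state $\tau'$, then $\Delta(\tau)\le D$.*
2. *If $0\le\Lambda\le1$ and $\operatorname{Tr}\Lambda\rho\ge1-\epsilon$ with $\epsilon\le1$, then every state $\tau$ satisfies $\operatorname{Tr}\Lambda\tau\ge\lambda(\Delta(\tau))-2\sqrt\epsilon$.*

*Proof.* Both claims are immediate for the trace distance. For the fidelity, the first follows because $\tau\ge\lambda\rho$ implies $F(\rho,\tau)\ge\sqrt\lambda$. For the second, measuring $\{\Lambda,1-\Lambda\}$ gives $F\le\sqrt{\operatorname{Tr}\Lambda\tau}+\sqrt\epsilon$. Hence $\operatorname{Tr}\Lambda\tau\ge F^2-2\sqrt\epsilon$. ∎

We now construct the ensembles. Let $\sigma^{PQ}$ be a state. By enlarging $P$, we assume that $b=\dim P$ is a power of two. Let $\mathcal W$ be the set of the $b^2$ Pauli operators on $P$, with phases chosen so that they are real. Conjugation by a uniformly random element of $\mathcal W$ is the completely depolarizing channel.

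**Definition 7** (Keyed ensemble). Let $m\ge2$. Let $T$ be an $m$-dimensional system, and put $|+\rangle=m^{-1/2}\sum_j|j\rangle$. For a *key* $x=(w_1,\dots,w_m)\in\mathcal X:=\mathcal W^m$, define
$$C_x=\sum_{j=1}^m|j\rangle\langle j|^T\otimes w_j^P,\qquad \vartheta_0=|+\rangle\langle+|^T\otimes\sigma^{PQ},\qquad\rho_x=C_x\vartheta_0C_x^\dagger.$$
The ensemble $\mathsf E_m(\sigma)$ consists of the states $\rho_x$ on $A=TPQ$, with $x$ uniformly distributed. We call conjugation by $C_x^\dagger$ *decryption*.

If $\sigma$ is rational, so is every $\rho_x$.

We write $\mathsf E^{\otimes L}$ for the ensemble of which *one copy* consists of $L$ independent draws from $\mathsf E$. We call these draws the *positions* of the copy. The distortion of $\mathsf E^{\otimes L}$ is evaluated jointly on the $L$ positions.

## IV. Main Results

We first bound the rate-distortion functions of the keyed ensembles. We then deduce uncomputability, and finally turn to global error.

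### A. Rate Distortion and Entanglement Cost

**Theorem 8** (Rate-distortion function of keyed ensembles). *Let $\mathsf E=\mathsf E_m(\sigma)$ and $D\in[0,1)$, and let $\Delta$ be one of the measures of Section III. For every $L\ge1$,*
$$\frac1L\,\mathscr R_{\mathsf E^{\otimes L}}(D)\le\lambda(D)\big[\log b+E_C(\sigma)+\log m\big].\tag{3}$$
*Conversely,*
$$\liminf_{L\to\infty}\frac1L\,\mathscr R_{\mathsf E^{\otimes L}}(D)\ge\lambda(D)\Big[\log b+E_C(\sigma)-\frac{2\log b}{m}\Big].\tag{4}$$
*At $D=0$, the right-hand side of (4) is also a lower bound on $\mathscr R_{\mathsf E}(0)$.*

The converse rests on a one-shot inequality. It allows a nonuniform key distribution, because we will condition on the outcome of a test. Define the concave function
$$\varphi(\delta)=4\sqrt\delta\,\log(mb)+\gamma(2\sqrt\delta).$$

**Lemma 9.** *Let $p$ be a distribution on $\mathcal X^N$, with entropy deficit $d(p)=N\log|\mathcal X|-H(p)$. For each $\mathbf x\in\mathcal X^N$, let $\mu_{\mathbf x}$ be a state on $M$. Let $\mathcal D:M\to A^N$ be a channel. Put $C_{\mathbf x}=\bigotimes_iC_{x_i}$ and*
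$$\theta=\sum_{\mathbf x}p(\mathbf x)\,C_{\mathbf x}^\dagger\,\mathcal D(\mu_{\mathbf x})\,C_{\mathbf x},\qquad\delta=\frac1N\sum_{i=1}^N\big(1-\langle+|\theta^{T_i}|+\rangle\big).$$
*Then*
$$\log\dim M\ge N\Big(1-\frac2m\Big)\log b+E_F\big(\theta^{P^NQ^N}\big)-\frac{d(p)}m-N\varphi(\delta).\tag{5}$$
*The same inequality holds with $E_F$ replaced by $(1-\frac1m)E_p$.*

*Proof.* Dilate $\mathcal D$ to an isometry from $M$ to $A^NW$, and put $Z=Q^NW$. Let $\omega_{\mathbf x}$ be the image of $\mu_{\mathbf x}$, which is a state on $T^NP^NZ$. Set $\theta_{\mathbf x}=C_{\mathbf x}^\dagger\omega_{\mathbf x}C_{\mathbf x}$. The average state $\omega^{(0)}=\sum_{\mathbf x}p(\mathbf x)\omega_{\mathbf x}$ has rank at most $\dim M$.

*Step 1: resetting the control registers.* Let $\mathcal K_i$ be the channel that replaces $T_i$ by $|+\rangle$. Define
$$\omega^{(i)}=\sum_{\mathbf x}p(\mathbf x)\,C_{\mathbf x}\,\big(\mathcal K_1\cdots\mathcal K_i\big)(\theta_{\mathbf x})\,C_{\mathbf x}^\dagger.$$
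Since $C_{\mathbf x}$ is a tensor product, $\omega^{(i-1)}$ and $\omega^{(i)}$ have the same marginal on the systems other than $T_iP_i$.

Suppose that a state has overlap $1-\epsilon$ with $|+\rangle^{T_i}$. It is within trace distance $\sqrt\epsilon$ of its normalized projection onto $|+\rangle^{T_i}$, and $\mathcal K_i$ fixes that projection. So $\mathcal K_i$ moves the state by at most $2\sqrt\epsilon$. Averaging over $\mathbf x$ gives
$$\tfrac12\|\omega^{(i)}-\omega^{(i-1)}\|_1\le2\sqrt{\delta_i},\qquad\delta_i=1-\langle+|\theta^{T_i}|+\rangle.$$

Apply Lemma 1 to the entropy of $T_iP_i$ conditioned on all other systems. Because the remaining marginals agree, it yields $|S(\omega^{(i)})-S(\omega^{(i-1)})|\le\varphi(\delta_i)$. Summing over $i$ and using concavity, we obtain
$$\log\dim M\ge S(\omega^{(0)})\ge S(\omega^{(N)})-N\varphi(\delta).\tag{6}$$

*Step 2: selecting one pad at each position.* Measure $T^N$ in the standard basis on the state $\omega^{(N)}$. The outcome $\mathbf j\in\{1,\dots,m\}^N$ is uniform and independent of $\mathbf x$.

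Write $x_i=(w_{i,1},\dots,w_{i,m})$ and $G_{\mathbf j}(\mathbf x)=\bigotimes_iw_{i,j_i}$. Given the outcome $\mathbf j$, the state on $P^NZ$ is
$$\nu_{\mathbf j}=\sum_{\mathbf x}p(\mathbf x)\,G_{\mathbf j}(\mathbf x)\,\theta_{\mathbf x}^{P^NZ}\,G_{\mathbf j}(\mathbf x)^\dagger.$$
By Lemma 2,
$$S(\omega^{(N)})\ge\mathbb E_{\mathbf j}\,S(\nu_{\mathbf j}).\tag{7}$$

*Step 3: the selected pad is nearly independent of the state.* For the rest of the proof, entropies of named systems refer to
$$\Theta=\sum_{\mathbf x}p(\mathbf x)\,|\mathbf x\rangle\langle\mathbf x|^{X^N}\otimes\theta_{\mathbf x}^{P^NZ}.$$
We regard $G_{\mathbf j}$ as a classical subsystem of $X^N$.

Consider the channel that applies the Pauli operator stored in $G_{\mathbf j}$ to $P^N$ and then discards $G_{\mathbf j}$. It maps $\Theta^{G_{\mathbf j}P^NZ}$ to $\nu_{\mathbf j}$. It maps $\pi^{G_{\mathbf j}}\otimes\Theta^{P^NZ}$ to $\pi^{P^N}\otimes\Theta^Z$. By data processing,
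$$N\log b+S(Z)-S(\nu_{\mathbf j})=S\big(\nu_{\mathbf j}\,\big\|\,\pi^{P^N}\otimes\Theta^Z\big)\le N\log|\mathcal W|-S(G_{\mathbf j}|P^NZ).\tag{8}$$

Let $\mathbf j+r$ denote the result of adding $r$ to every entry of $\mathbf j$, modulo $m$. The systems $G_{\mathbf j+r}$, for $r=0,\dots,m-1$, partition $X^N$. Strong subadditivity gives
$$\sum_rS(G_{\mathbf j+r}|P^NZ)\ge S(X^N|P^NZ).$$
The average over $\mathbf j$ of the right-hand side of (8) is therefore at most
$$\frac1m\big[d(p)+I(X^N:P^NZ)\big]\le\frac1m\big[d(p)+I(X^N:Z)+2N\log b\big].$$
It follows that
$$\mathbb E_{\mathbf j}\,S(\nu_{\mathbf j})\ge N\Big(1-\frac2m\Big)\log b-\frac{d(p)}m+\Big(1-\frac1m\Big)S(Z)+\frac1mS(Z|X^N).\tag{9}$$

*Step 4: the remaining entropy pays for entanglement.* The entropy bound, monotonicity and convexity of $E_F$ give
$$S(Z)\ge S(Z|X^N)\ge\sum_{\mathbf x}p(\mathbf x)E_F\big(\theta_{\mathbf x}^{P^NQ^N}\big)\ge E_F\big(\theta^{P^NQ^N}\big).$$
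Together with (6), (7) and (9), this proves (5). For the last claim, use instead $S(Z)\ge E_p(\theta^{P^NQ^N})$ and $S(Z|X^N)\ge0$. ∎

For a state $\vartheta$ on $A$, define
$$\Phi(\vartheta)=\Big(1-\frac2m\Big)\log b+E_C(\vartheta^{PQ})-\varphi\big(1-\langle+|\vartheta^T|+\rangle\big).$$
By Lemma 3, $\Phi$ is convex and continuous. Its value $\Phi(\vartheta_0)$ is nonnegative and equals the bracket in (4). Combining Lemma 9 with Theorem 4 gives
$$\log\dim M\ge N\,\Phi(\bar\theta)-d(p),\qquad\bar\theta=\frac1N\sum_i\theta^{A_i}.\tag{10}$$

*Proof of Theorem 8.* We begin with the code and then prove the lower bounds.

**Achievability.** Fix $\epsilon>0$. By (1), there are a multiple $\kappa$ of $L$ and a finite pure-state decomposition
$$\sigma^{\otimes\kappa}=\sum_{u\ge1}q_u\psi_u,\qquad\sum_uq_uS(Q^\kappa)_{\psi_u}\le\kappa\,(E_C(\sigma)+\epsilon).$$
Divide the positions into $l$ blocks of length $\kappa$, each consisting of whole copies of $\mathsf E^{\otimes L}$. Fewer than $\kappa$ positions are left over, and Alice sends them uncompressed.

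Fix a string of $l$ symbols. As $l\to\infty$, let the frequency of each $u\ge1$ tend to $\lambda(D)q_u$, and let the frequency of $0$ tend to $1-\lambda(D)$. Alice applies a uniformly random cyclic shift to the string and announces the shift, using $O(\log l)$ qubits. This assigns a symbol to each block.

- On a block with symbol $0$, Bob outputs a fixed state.
- On a block with symbol $u\ge1$, Alice prepares $\psi_u$, attaches the states $|+\rangle$, and applies the unitaries $C_x$. She sends the systems $TP$ uncompressed.
- For each $u\ge1$, she sends the systems $Q^\kappa$ of all blocks with symbol $u$ by Schumacher compression. Their reduced state does not depend on the keys.

The compression error vanishes as $l\to\infty$. Because of the random shift, the output on each copy converges, uniformly over the copies in the blocks, to a mixture that contains the ideal state with weight $\lambda(D)$. By Lemma 6, the maximum local error is at most $D+o(1)$.

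The rate per position is at most $\lambda(D)[\log(mb)+E_C(\sigma)+\epsilon]+o(1)$. This proves (3).

**Converse for $D=0$ and $L=1$.** Apply (10) with $N=n$ and uniform $p$, separately for each value of the shared randomness. Averaging and using convexity gives $\frac1n\log\dim M\ge\Phi(\vartheta)$, where $\vartheta$ is the average decrypted output at one position. If the local error vanishes, then $\vartheta\to\vartheta_0$. Hence $\mathscr R_{\mathsf E}(0)\ge\Phi(\vartheta_0)$.

**Converse for general $D$.** We test a few positions of each copy and apply (10) to the copies that pass.

Fix an informationally complete measurement $\{\Lambda_y\}_{y\in\mathcal Y}$ on $A$. There is a constant $c_0$ such that every Hermitian $H$ satisfies
$$\|H\|_1\le c_0\sum_y|\operatorname{Tr}\Lambda_yH|.$$
Let $q(y)=\operatorname{Tr}\Lambda_y\vartheta_0$. Take $L$ large, and set $\ell=\lceil\sqrt L\rceil$ and $\eta=L^{-1/8}$.

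Consider any code for $n$ copies of $\mathsf E^{\otimes L}$ with average distortion at most $D'<1$. After decoding, choose a uniformly random set $\Gamma\subset\{1,\dots,L\}$ of size $\ell$. In every copy, decrypt and measure the positions in $\Gamma$. *Accept* the copy if the empirical distribution $\hat q_\Gamma$ of its outcomes satisfies $\|\hat q_\Gamma-q\|_1\le\eta$. This test serves only in the analysis.

We use an elementary variance bound. For $\ell$ samples drawn with or without replacement, the expected $1$-norm distance between the empirical distribution and its mean is at most $\sqrt{|\mathcal Y|/\ell}$.

*The acceptance probability.* By Markov's inequality, an ideal copy is rejected with probability at most $\epsilon_L=\eta^{-1}\sqrt{|\mathcal Y|/\ell}$, which tends to zero. Let $\alpha$ be the expected fraction of accepted copies. Lemma 6 and the convexity of $\lambda$ give
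$$\alpha\ge\lambda(D')-2\sqrt{\epsilon_L}.\tag{11}$$

*The conditional code.* Let the transcript $t$ consist of the shared randomness, the set $\Gamma$, the keys at the tested positions and the outcomes. Retain only the untested positions of accepted copies. Let $N_t$ be their number, so that
$$\mathbb EN_t=n(L-\ell)\alpha.$$
Let $p_t$ be the distribution of their keys conditioned on $t$.

Once the shared randomness, $\Gamma$ and the tested keys are fixed, decoding and testing form an instrument on $M$. This instrument does not depend on the untested keys. Its branch for the given outcomes, followed by the partial trace onto the retained positions, is a completely positive map $\mathcal F_t$.

We can write $\mathcal F_t(\mu)=\mathcal D_t(K_t\mu K_t)$, where $K_t=\mathcal F_t^\dagger(1)^{1/2}$ acts on $M$ and $\mathcal D_t$ is a channel. Conditioned on $t$ and on the retained keys, the retained output is thus $\mathcal D_t$ applied to some state on $M$. So (10) applies and gives
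$$\log\dim M\ge N_t\,\Phi(\bar\theta_t)-d(p_t).\tag{12}$$
Here $\bar\theta_t$ is the average decrypted state of a retained position given $t$. If $N_t=0$, we read the right-hand side as zero.

The entropy deficit does not increase under taking marginals. Hence $\mathbb E\,d(p_t)$ is at most the mutual information between $t$ and all untested keys. These keys are uniform, and they are independent of the part of $t$ other than the outcomes. Therefore
$$\mathbb E\,d(p_t)\le n\ell\log|\mathcal Y|.$$
Averaging (12) and using the convexity of $\Phi$, we get
$$\frac{\log\dim M}{nL}\ge\Big(1-\frac\ell L\Big)\alpha\,\Phi(\vartheta)-\frac\ell L\log|\mathcal Y|,\qquad\vartheta=\frac{\mathbb E[N_t\bar\theta_t]}{\mathbb EN_t}.\tag{13}$$

*The retained state.* Imagine that every position is decrypted and measured. The full string of outcomes is then independent of $\Gamma$. Let $\hat q$ and $\hat q_{\Gamma^c}$ be the empirical distributions of a copy on all positions and on the untested positions. They satisfy
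$$\mathbb E\|\hat q_\Gamma-\hat q\|_1\le\sqrt{|\mathcal Y|/\ell},\qquad\|\hat q_{\Gamma^c}-\hat q\|_1\le2\ell/L.$$
For a uniformly chosen copy,
$$\alpha\operatorname{Tr}\Lambda_y\vartheta=\mathbb E\big[\mathbf 1_{\rm accept}\,\hat q_{\Gamma^c}(y)\big].$$
The triangle inequality now gives
$$\alpha\,\|\vartheta-\vartheta_0\|_1\le c_0\Big(\eta+\sqrt{|\mathcal Y|/\ell}+2\ell/L\Big).\tag{14}$$

The error terms in (11), (13) and (14) are independent of $n$ and of the code. Let $n\to\infty$, so that $D'\to D$, and then let $L\to\infty$. Since $\lambda(D)>0$, inequalities (11) and (14) force $\vartheta\to\vartheta_0$. Inequality (13) then gives the lower bound $\lambda(D)\Phi(\vartheta_0)$, which is (4). ∎

Taking tensor powers of $\sigma$ closes the gap between (3) and (4).

**Corollary 10.** *Put $\mathsf E_{k,L}(\sigma)=\mathsf E_k(\sigma^{\otimes k})^{\otimes L}$. For every $D\in[0,1)$ and each of the three distortion measures,*
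$$E_C(\sigma)=\sup_{k\ge2,\ L\ge1}\left[\frac{\mathscr R_{\mathsf E_{k,L}(\sigma)}(D)}{\lambda(D)\,kL}-\log b-\frac{\log k}k\right].\tag{15}$$
*The supremum is approached by letting first $L$ and then $k$ tend to infinity.*

*Proof.* Apply Theorem 8 with $(\sigma^{\otimes k},b^k,k)$ in place of $(\sigma,b,m)$. By (3), every bracket in (15) is at most $E_C(\sigma)$. By (4), its lower limit as $L\to\infty$ is at least $E_C(\sigma)-(2\log b+\log k)/k$. ∎

### B. Uncomputability

Equation (1) expresses $E_C$ as an infimum, and (15) expresses it as a supremum. Good converse bounds for compression would therefore make $E_C$ computable.

A *converse procedure* for a rate is an algorithm that takes an ensemble with rational probabilities and rational states, and prints a finite or infinite list of rational lower bounds on that rate. It has *slack* $c$ if, for every such ensemble, the supremum of the list is within $c$ of the rate. An algorithm that approximates the rate to within $c$ gives a converse procedure with slack $2\lceil c\rceil$.

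**Theorem 11** (Uncomputability of visible rate distortion). *Fix one of the three distortion measures, a rational $D\in[0,1)$, and constants $E,c\in[0,\infty)$. Suppose that $\mathscr R_{\mathsf E}(D,E)$ has a converse procedure with slack $c$. Then there are algorithms that compute, to any precision, the entanglement cost of every rational state and the classical capacity of every channel with rational Choi matrix.*

*Hence, by Theorem 5, there is no such procedure. In particular, no algorithm approximates $\mathscr R_{\mathsf E}(D,E)$ to within $c$ qubits for all rational ensembles. This remains true for uniform ensembles of unitarily equivalent states.*

*Proof.* Let $\sigma$ be rational. The ensembles $\mathsf E_{k,L}(\sigma)$ are rational and uniform, and their states are unitarily equivalent. They can be written down from $\sigma$, $k$ and $L$. Run the procedure on all of them in parallel.

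Whenever it prints a number $r$ for the pair $(k,L)$, record
$$\frac r{\lambda(D)\,kL}-\log b-\frac{\log k}k.$$
By (2) and (15), every recorded number is at most $E_C(\sigma)$.

For each $(k,L)$, the supremum of the recorded numbers falls short of the bracket in (15) by at most $(c+E)/(\lambda(D)kL)$. This loss vanishes as $L\to\infty$. By Corollary 10, the supremum of all recorded numbers is $E_C(\sigma)$.

We can also list upper bounds that approach $E_C(\sigma)$. Each number $E_F(\sigma^{\otimes k})$ is a minimum over decompositions with at most $(\dim PQ)^{2k}$ terms, so it can be computed to any precision by searching a finite net. Equation (1) then supplies the list.

To compute $E_C(\sigma)$ to within $\epsilon$, wait until an upper bound and a lower bound differ by less than $\epsilon$. Lemma 14 in the Appendix converts this algorithm into one for the classical capacity. ∎

For $D>0$ and average local error, the formula of [1] reads
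$$\mathscr R_{\mathsf E}(D)=\lim_kg_k(D)=\inf_kg_k(D),\qquad g_k(D)=\frac1k\min_\tau E_p(A^k:X^k)_\tau.$$
The minimum is over classical-quantum states $\tau$ with the marginal of the source on $X^k$ and with average distortion at most $D$. This limit cannot be truncated effectively.

**Corollary 12.** *Fix one of the three distortion measures, a rational $D\in(0,1)$ and an integer $c\ge0$. No computable function $k_0(\mathsf E)$ satisfies*
$$\min_{k\le k_0(\mathsf E)}g_k(D)\le\mathscr R_{\mathsf E}(D)+c$$
*for all rational ensembles.*

*Proof.* The ancillas in the definition of $E_p$ have explicitly bounded dimension [25]. Thus $g_k(D)$ is the minimum of a computable function over an explicit compact set, under one computable constraint. Searching finer and finer nets, with the constraint relaxed by a vanishing amount, gives lower bounds that converge to $g_k(D)$.

If $k_0$ existed, the resulting lower bounds on $\min_{k\le k_0}g_k(D)-c$ would form a converse procedure with slack $c$. This contradicts Theorem 11. ∎

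### C. Global Error

Under the global criterion we require $\|\xi^{A^nX^n}-\rho^{\otimes n}\|_1\to0$. Let $R^{\rm sr}(\mathsf E)$ and $R^{\rm gl}(\mathsf E)$ be the optimal visible rates with and without shared randomness. The latter is the rate characterized by Hayashi [6].

**Theorem 13** (Keyed ensembles under global error). *For $\mathsf E=\mathsf E_m(\sigma)$,*
$$-\frac{2\log b}m\le R^{\rm sr}(\mathsf E)-\log b-E_C(\sigma)\le\log m,\tag{16}$$
$$-\frac{3\log b}m\le R^{\rm gl}(\mathsf E)-\log b-E_p^\infty(\sigma)\le\log m.\tag{17}$$
*Consequently, by Theorem 5, no algorithm approximates $R^{\rm sr}$ to within a fixed additive constant for all rational ensembles.*

*Proof.* For achievability in (16), use the code of Theorem 8 with $D=0$. Draw the symbols $u$ independently from $(q_u)$ using the shared randomness. Their frequencies are typical with high probability. Averaged over the symbols, the output is $\rho^{\otimes n}$ up to a vanishing error.

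For achievability in (17), Alice prepares copies of an optimal purification of $\sigma^{\otimes\kappa}$ on $P^\kappa P'Q^\kappa Q'$. She encrypts and sends the systems $TP$ as before. She sends $Q^\kappa Q'$ by Schumacher compression, and Bob discards $Q'$. Letting $\kappa\to\infty$ gives the bound.

The converse in (16) follows from Theorem 8, since vanishing global error implies vanishing local error.

For the converse in (17), apply the second form of Lemma 9 with $N=n$ and uniform $p$. Here $\|\theta-\vartheta_0^{\otimes n}\|_1\to0$. Thus $\delta\to0$, and asymptotic continuity gives
$$R^{\rm gl}(\mathsf E)\ge\Big(1-\frac2m\Big)\log b+\Big(1-\frac1m\Big)E_p^\infty(\sigma).$$
The bound follows because $E_p^\infty(\sigma)\le\log b$.

Finally, suppose that we can approximate $R^{\rm sr}(\mathsf E_k(\sigma^{\otimes k}))$ to within $c$. By (16), this determines $E_C(\sigma)$ to within $(c+2\log b+\log k)/k$. Lemma 14 then contradicts Theorem 5. ∎

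## V. Discussion and Conclusion

We have embedded the entanglement cost of an arbitrary state in the visible rate-distortion function, for fidelity or trace distance and at every distortion below one. Together with the uncomputability of the classical capacity, this rules out any formula for that function which can be evaluated on all ensembles. We note three consequences.

- **Single-letter formulas.** Theorem 11 excludes more than the first term of the known regularization. It excludes every finite optimization of entropies, over auxiliary systems of computably bounded dimension, that can be approximated by a search over nets. It also excludes effective hierarchies of converse bounds that always come within a constant of the rate.

- **Entanglement assistance.** With unlimited entanglement, the rate-distortion function is a finite convex program [1]. With any fixed finite entanglement rate, it is uncomputable. These statements are consistent because the entanglement needed to reach the assisted rate grows with the source.

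- **Local and global error.** Theorems 8 and 13 give
$$\lim_{k\to\infty}\frac1k\Big[R^{\rm gl}\big(\mathsf E_k(\sigma^{\otimes k})\big)-\mathscr R_{\mathsf E_k(\sigma^{\otimes k})}(0)\Big]=E_p^\infty(\sigma)-E_C(\sigma).$$
Comparing the two visible rates therefore includes the problem of how much free classical communication helps in preparing an arbitrary bipartite state.

Two questions remain open. First, our theorem concerns algorithms that take the ensemble as input. The embedding becomes exact only in a limit, so it does not exhibit a single ensemble whose rate is an uncomputable number.

Second, we have not shown that the global-error rate without shared randomness is uncomputable. By (17), an algorithm for that rate would compute $E_p^\infty$ on all rational bipartite states. We do not know whether this is possible.

## Appendix: From Entanglement Cost to Classical Capacity

The following lemma is a direct consequence of [26] and the marginal bound. We include the proof for completeness.

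**Lemma 14.** *Let $\mathcal N$ be a channel with output $Q$, environment $P$ and Stinespring isometry $V$. Then*
$$C(\mathcal N)=\max_\rho\big[S(\mathcal N(\rho))-E_C(V\rho V^\dagger)\big].\tag{18}$$
*If an algorithm computes $E_C$ to any precision on rational states, then an algorithm computes $C$ to any precision on channels with rational Choi matrix.*

*Proof.* The capacity is $C(\mathcal N)=\lim_n\frac1n\chi(\mathcal N^{\otimes n})$, where the Holevo capacity $\chi$ satisfies [26]
$$\chi(\mathcal N^{\otimes n})=\max_\Omega\big[S(\mathcal N^{\otimes n}(\Omega))-E_F(V^{\otimes n}\Omega V^{\dagger\otimes n})\big].$$
Choosing $\Omega=\rho^{\otimes n}$ shows that $C(\mathcal N)$ is at least the right-hand side of (18).

For the opposite inequality, let $\bar\rho$ be the average one-copy marginal of $\Omega$. Subadditivity and concavity give $S(\mathcal N^{\otimes n}(\Omega))\le nS(\mathcal N(\bar\rho))$. Theorem 4 bounds the $E_F$ term from below by $nE_C(V\bar\rho V^\dagger)$. This proves (18).

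Now suppose that $E_C$ is computable on rational states. From a rational Choi matrix we can compute an isometry $V$ with algebraic entries. For rational $\rho$, we can then approximate $V\rho V^\dagger$ by rational states. By Lemma 3, we can evaluate the bracket in (18) to any precision.

Lemmas 1 and 3 also give this bracket an explicit modulus of continuity in $\rho$. Its maximum can therefore be approximated to any precision on a finite net of rational input states. ∎
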